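# RIGIDITY OF MONOTONE MAPPINGS AND THE REGULARITY NEEDED BY TWO MODIFIED BARZILAI-BORWEIN PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how far the Lipschitz assumption can be weakened in the global convergence theorem for the two Barzilai-Borwein projection methods of Gao, Zhang and Bai. For solvable unconstrained monotone equations, the long-step method needs only continuity, and the short-step method converges whenever the mapping is locally Hölder continuous with exponent greater than $(\sqrt3-1)/2$. This exponent comes from a rigidity property of monotone mappings along polygonal paths. It is sharp without constraints for every relaxation factor in $(0,1)$. It is also the sharp exponent for strictly monotone equations with affine constraints, for every relaxation factor in $(0,2)$. For general monotone equations with closed convex constraints, the sharp exponents are $1/2$ for the long step and $3/4$ for the short step.

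**Keywords** Monotone nonlinear equations, projection method, Barzilai-Borwein step size, Hölder continuity, global convergence.

**MSC(2010)** 65H10, 47H05, 65K05.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex. We are concerned with the equation

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:R^n\to R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^\top(x-y)\ge0,\qquad\forall x,y\in R^n. \tag{1.2}$$

Many derivative-free methods for (1.1) use the hyperplane projection step of Solodov and Svaiter [8]. Zhang and Zhou [9] combined this step with the step size of Barzilai and Borwein (BB) [1]. Recently, Gao, Zhang and Bai [5] proposed two methods, NBBP1 and NBBP2, which backtrack along a three-term direction from the long and the short BB step, respectively:

$$\alpha_k^{BB1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^\top\bar y_{k-1}},\qquad \alpha_k^{BB2}=\frac{s_{k-1}^\top\bar y_{k-1}}{\|\bar y_{k-1}\|^2}. \tag{1.3}$$

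Here $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$, $\bar y_k=F_{k+1}-F_k+rs_k$ and $r>0$. They proved that both methods converge globally when $F$ is Lipschitz continuous [5, Theorem 3.1].

Several related methods are known to converge under continuity alone. Examples are the diagonal BB method of Zhao, Jin and Yao [10] and a method of Hamiss, Alshahrani and Syed [6], which truncates the BB ratios to a fixed interval. For convex minimization with a $\nu$-Hölder gradient, Ou and Themelis [7] used a lower bound of order $\|s_{k-1}\|^{1-\nu}$ for the long step, and they modified the short step to obtain the same bound. These results do not cover NBBP1 and NBBP2, whose steps are not truncated. To the best of our knowledge, it has not been settled whether these two methods need Lipschitz continuity.

We answer this question with exact exponents. Put

$$\nu_*=\frac{\sqrt3-1}{2}\approx0.366,\qquad\text{so that}\quad \nu_*(1+\nu_*)=\frac12 .$$

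Fix any admissible parameters of the algorithm, including the relaxation factor $\tau\in(0,2)$. In Table 1, an inequality is necessary and sufficient for convergence on all solvable problems of the class, in all dimensions, with $F$ being $\nu$-Hölder continuous on bounded sets.

**Table 1.** Regularity needed for global convergence.

| Mapping | Constraint set | NBBP1 | NBBP2 |
|---|---|---|---|
| monotone | $R^n$ | continuity suffices | $\nu>\nu_*$ (necessity proved for $\tau<1$) |
| strictly monotone | affine | continuity suffices | $\nu>\nu_*$ |
| strictly monotone | closed convex | continuity suffices | $\nu\ge1/2$ |
| monotone | closed convex | $\nu>1/2$ | $\nu>3/4$ |

Our contributions are the following.

- We prove a rigidity inequality for monotone mappings along polygonal paths. It yields the exponent $\nu_*$, our main result, whereas estimating one BB step at a time gives only $\nu>1/2$.
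- We construct strongly monotone mappings on which NBBP2 converges to a non-solution at the exponent $\nu_*$ itself. We also show that general convex constraints raise the threshold to $1/2$.
- In the full setting of [5], we prove convergence above the exponents $1/2$ and $3/4$ and give counterexamples at these exponents. The counterexamples can be posed on the nonnegative orthant.

Section 2 states the two methods. Section 3 proves the convergence statements of Table 1, and Section 4 gives the matching counterexamples. Section 5 concludes the paper.

## 2. The two methods

Let $P_\Omega$ be the projection onto $\Omega$, let $N_\Omega(x)$ be the normal cone at $x\in\Omega$, and let $t_+=\max\{t,0\}$. We use the following standard facts; see [3, Lemmas 2.1 and 2.2].

**Lemma 2.1.** *The mapping $P_\Omega$ is nonexpansive. For $x\in\Omega$, we have $P_\Omega(w)=x$ if and only if $w-x\in N_\Omega(x)$. Moreover,*

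$$\|x-P_\Omega(x-\lambda w)\|\ge\lambda\|x-P_\Omega(x-w)\|,\qquad x\in\Omega,\ w\in R^n,\ 0<\lambda\le1. \tag{2.1}$$

The search direction of [5] is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=\begin{cases}-F_k,&\text{if }(F_k^\top\bar y_{k-1})\,F_k^\top(\bar y_{k-1}-s_{k-1})>0,\\[1mm] -F_k+\dfrac{F_k^\top\bar y_{k-1}}{\|\bar y_{k-1}\|^2}(\bar y_{k-1}-s_{k-1}),&\text{otherwise.}\end{cases} \tag{2.2}$$

In particular, $d_k=-F_k$ whenever $|F_k^\top\bar y_{k-1}|>|F_k^\top s_{k-1}|$.

---

**Algorithm 2.1** ([5]).

**Step 0.** Choose $x_0\in R^n$, $\rho,\sigma\in(0,1)$, $\tau\in(0,2)$ and $r,\xi>0$. Set $\alpha_0^{BB}=1$ and $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** Compute $d_k$. If $k\ge1$, take $\alpha_k^{BB}=\alpha_k^{BB1}$ for NBBP1 and $\alpha_k^{BB}=\alpha_k^{BB2}$ for NBBP2.

**Step 3.** Let $\alpha_k$ be the first of the numbers $\xi\alpha_k^{BB}\rho^i$, $i=0,1,\dots$, for which $z_k=x_k+\alpha_kd_k$ satisfies

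$$-F(z_k)^\top d_k\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2. \tag{2.3}$$

**Step 4.** If $z_k$ solves (1.1), stop. Otherwise set

$$x_{k+1}=P_\Omega\big(x_k-\lambda_kF(z_k)\big),\qquad\lambda_k=\tau\,\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}, \tag{2.4}$$

increase $k$ by one and return to Step 1.

---

**Remark 2.1.** We have set the stopping tolerance to zero and written $\tau$ for the parameter $\tau_1$ of [5]. A trial point outside $\Omega$ at which $F$ vanishes is rejected, since (2.4) would be undefined. We say that a method *converges* if each of its infinite runs converges to a solution of (1.1).

The next lemma collects the estimates of [5, Lemmas 3.2–3.4] that do not use Lipschitz continuity.

**Lemma 2.2.** *Let $F$ be continuous and monotone, and let $x^*$ solve (1.1). Then Algorithm 2.1 is well defined, and*

$$F_k^\top d_k\le-\|F_k\|^2,\qquad\|F_k\|\le\|d_k\|\le(2+1/r)\|F_k\|, \tag{2.5}$$

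$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{2-\tau}{\tau}\lambda_k^2\|F(z_k)\|^2,\qquad\lambda_k\|F(z_k)\|\ge\tau\sigma\alpha_k^2\|d_k\|^2. \tag{2.6}$$

**Proof.** Monotonicity gives $\|\bar y_{k-1}\|\ge r\|s_{k-1}\|$, so (2.5) follows from (2.2). By (2.5) and continuity, all sufficiently small trial steps are accepted. Monotonicity also gives

$$F(z_k)^\top(x_k-x^*)\ge F(z_k)^\top(x_k-z_k)=\lambda_k\|F(z_k)\|^2/\tau.$$

Expanding $\|x_k-\lambda_kF(z_k)-x^*\|^2$ proves the first part of (2.6), and (2.3) proves the second. In particular $s_k\ne0$, so the next direction and BB step are defined. $\square$

## 3. Convergence analysis

We use the following hypotheses.

(H1) $F$ is continuous and monotone, and (1.1) has a solution.

(H2) $F$ is $\nu$-Hölder continuous on every bounded set, where $0<\nu\le1$.

(H3) If $x\in\Omega$ and $-F(x)\in N_\Omega(x)$, then $F(x)=0$.

Hypothesis (H3) is automatic when $\Omega=R^n$. Under (H1), it also holds when $F$ is strictly monotone, because $F(x)^\top(x^*-x)\ge0$ then forces $x$ to equal the solution $x^*$.

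We call a run *stalled* if it is infinite and does not converge to a solution. Put $\bar F(x)=F(x)+rx$ and $\bar F_k=\bar F(x_k)$, so that $\bar y_k=\bar F_{k+1}-\bar F_k$. Define

$$\delta_k=\|s_k\|,\quad u_k=s_k/\delta_k,\quad\eta_k=\|\bar y_k\|,\quad\zeta_k=\bar y_k^\top u_k,\quad\theta_k=\|u_k-u_{k-1}\|.$$

Then

$$r\delta_k\le\zeta_k\le\eta_k,\qquad\alpha_{k+1}^{BB1}=\delta_k/\zeta_k,\qquad\alpha_{k+1}^{BB2}=\zeta_k\delta_k/\eta_k^2. \tag{3.1}$$

In this section, $c$ and $C$ are positive constants that depend on the problem and the run, but not on any index. They may change from line to line. The iterates are bounded by (2.6). Under (H2), we let $H$ be a $\nu$-Hölder constant of $\bar F$ on the set of points within distance $1$ of the iterates.

**Lemma 3.1.** *Suppose that (H1) holds and the run is stalled. Then $\alpha_k\to0$ and, for all large $k$,*

$$\alpha_k=\xi\alpha_k^{BB},\qquad c\alpha_k\le\lambda_k\le C\alpha_k,\qquad c\alpha_k^2\le\delta_k\le C\alpha_k. \tag{3.2}$$

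*If (H3) also holds, then $\delta_k\ge c\alpha_k$ for all large $k$. In that case NBBP2 satisfies, for all large $k$,*

$$r\delta_k\le\zeta_k\le C\eta_k^2\,\delta_{k+1}/\delta_k. \tag{3.3}$$

**Proof.** If a cluster point were a solution, (2.6) would force the whole sequence to converge to it. Hence $c\le\|F_k\|\le\|d_k\|\le C$, and summing (2.6) gives $\alpha_k\to0$.

By (2.5) and uniform continuity on bounded sets, there is $\bar\alpha>0$, independent of $k$, such that every trial step below $\bar\alpha$ is accepted. Thus $\alpha_k<\rho\bar\alpha$ implies that no backtracking took place. Since $F(z_k)-F_k\to0$, (2.4) and (2.5) give the bounds on $\lambda_k$. For large $k$, we then have $\delta_k\le\lambda_k\|F(z_k)\|\le C\alpha_k$ and

$$c\alpha_k^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\le2\|x_0-x^*\|\,\delta_k.$$

Under (H3), the continuous function $\|x-P_\Omega(x-F(x))\|$ is positive on the compact closure of $\{x_k:k\ge1\}$. Therefore $\|x_k-P_\Omega(x_k-F(z_k))\|\ge c$ for large $k$, and (2.1) gives $\delta_k\ge c\alpha_k$. Combining $\delta_{k+1}\ge c\alpha_{k+1}^{BB2}$ with (3.1) yields (3.3). $\square$

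A continuous monotone mapping is affine on any segment whose endpoints give equality in (1.2). This classical fact has a quantitative counterpart in the transportation formula of Burachik, Sagastizábal and Svaiter [2]. We need a version for paths that are allowed to bend.

**Lemma 3.2.** *Suppose that (H1)–(H2) hold. For indices $a<i<l$, put*

$$A=\sum_{j=a}^{i-1}\delta_j,\qquad B=\sum_{j=i}^{l-1}\delta_j,\qquad S=\sum_{j=a}^{l-1}\zeta_j,\qquad V=\sum_{j=a+1}^{l-1}\theta_j.$$

*Then, for every $h\in(0,1]$,*

$$\left\|\frac{\bar F_l-\bar F_i}{B}-\frac{\bar F_i-\bar F_a}{A}\right\|\le\frac{S+Hh^\nu V}{h}+Hh^\nu\left(\frac1A+\frac1B\right). \tag{3.4}$$

**Proof.** Let $c_j=1/A$ for $a\le j<i$ and $c_j=-1/B$ for $i\le j<l$. Define $\chi_a=0$ and $\chi_{j+1}=\chi_j+c_j\delta_j$. Then $0\le\chi_j\le1$ and $\chi_l=0$.

For a unit vector $e$, set $f_j=\bar F(x_j+h\chi_je)-\bar F_j$. We have $f_a=f_l=0$ and $\|f_j\|\le Hh^\nu$. Apply the monotonicity of $\bar F$ to two consecutive displaced points and divide by $\delta_j$. This gives

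$$(\bar y_j+f_{j+1}-f_j)^\top(u_j+hc_je)\ge0.$$

Adding these inequalities over $a\le j<l$ and summing by parts, we obtain

$$h\,e^\top\left(\frac{\bar F_l-\bar F_i}{B}-\frac{\bar F_i-\bar F_a}{A}\right)\le S-\sum_{j=a+1}^{l-1}f_j^\top\big(u_j-u_{j-1}+h(c_j-c_{j-1})e\big).$$

The right side is at most $S+Hh^\nu\big(V+h(1/A+1/B)\big)$. Maximizing over $e$ proves (3.4). $\square$

The first theorem needs only one step at a time. Its lower bound for the long step is the one used in [7].

**Theorem 3.1.** *Suppose that (H1) holds.*

*(i) Under (H2), NBBP1 converges if $\nu>1/2$, and NBBP2 converges if $\nu>3/4$.*

*(ii) Under (H3), NBBP1 converges.*

**Proof.** Consider a stalled run. By (3.1) and (3.2), for large $k$ we have $\alpha_{k+1}\ge\xi\delta_k/\eta_k$ for NBBP1 and $\alpha_{k+1}\ge\xi r(\delta_k/\eta_k)^2$ for NBBP2.

In case (i), $\delta_k/\eta_k\ge c\delta_k^{1-\nu}\ge c\alpha_k^{2(1-\nu)}$. Hence $\alpha_{k+1}\ge c\alpha_k^{2(1-\nu)}$ for NBBP1 and $\alpha_{k+1}\ge c\alpha_k^{4(1-\nu)}$ for NBBP2, and the relevant exponent is less than $1$. In case (ii), $\alpha_{k+1}\ge c\alpha_k/\eta_k$, and $\eta_k\to0$ by uniform continuity.

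In every case $\alpha_{k+1}/\alpha_k\to\infty$, which contradicts $\alpha_k\to0$. $\square$

For NBBP2 under (H3), the same argument requires $\nu>1/2$. Our main theorem goes below this value. The idea is that $F$ has to be more regular along a stalled run than (H2) asserts.

**Theorem 3.2.** *Suppose that (H1)–(H3) hold, $\Omega$ is an affine set (possibly $R^n$), and $\nu>\nu_*$. Then NBBP2 converges.*

**Proof.** Since $\nu_*<3/8$, we may decrease $\nu$ and assume $\nu_*<\nu\le3/8$. Consider a stalled run. Discard finitely many iterates, so that $x_0\in\Omega$ and the estimates of Lemma 3.1 hold for all $k\ge0$.

Let $\Pi$ be the orthogonal projector onto the subspace parallel to $\Omega$. Then $s_k=-\lambda_k\Pi F(z_k)$ and $\|\Pi F(z_k)\|=\delta_k/\lambda_k\ge c$. Also $\|z_k-z_{k-1}\|\le C(\delta_{k-1}+\delta_k)$. Therefore

$$\theta_k\le C(\delta_{k-1}^\nu+\delta_k^\nu). \tag{3.5}$$

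Fix $p$ with $1/2<p<\nu(1+\nu)$. Since $\delta_k\to0$, there are arbitrarily large $N$ with $\delta_N=\min_{k\le N}\delta_k$. For such an $N$, put

$$\epsilon=\delta_N,\qquad M=\epsilon^p,\qquad D_k=\delta_k/\epsilon\ge1\quad(0\le k\le N).$$

We derive a contradiction for small $\epsilon$. All constants are independent of $N$. Call a pair $(i,l)$ with $0\le i<l\le N$ *good* if

$$\|\bar F_l-\bar F_i\|\le M(D_i+\dots+D_l)^{3/4},$$

and *bad* otherwise. Note that the sum includes $D_l$.

*Step 1. A bad pair exists.* If $(k,k+1)$ is good and $D_k\ge D_{k+1}$, then (3.3) gives

$$r\epsilon D_k\le\zeta_k\le CM^2D_k^{1/2}D_{k+1}. \tag{3.6}$$

For $k=N-1$, this would imply $r\epsilon\le C\epsilon^{2p}$, which is false for small $\epsilon$. So $(N-1,N)$ is bad.

Choose a bad pair $(i,l)$ with $l$ minimal and, for this $l$, with $i$ maximal. Put $T=D_i+\dots+D_l$ and $E=\|\bar F_l-\bar F_i\|$. Then

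$$MT^{3/4}<E\le H(\epsilon T)^\nu,\qquad\text{and hence}\quad MT^{3/8}\le H\epsilon^\nu. \tag{3.7}$$

As $p-\nu<\nu^2\le9/64$, we get $T\le C\epsilon^{-3/8}$. Thus $\epsilon T$ and $E$ tend to zero with $\epsilon$, and $D_0>128T$ for small $\epsilon$. It follows that $i\ge1$ and that there is a largest $a<i$ with $D_a+\dots+D_{i-1}\ge128T$. By this choice,

$$D_{a+1}+\dots+D_l\le129T. \tag{3.8}$$

We will apply Lemma 3.2 to the indices $a,i,l$.

*Step 2. Bounds on $S$ and $V$.* By the choice of $(i,l)$, every pair $(j,j+1)$ with $a\le j<l$ is good or equals $(i,l)$. Suppose that $D_j\le129T$, which holds whenever $j>a$. Then $\eta_j\le CE$ by (3.7) and (3.8). Also $\eta_j/\delta_j\le H\delta_j^{\nu-1}\le H\epsilon^{\nu-1}$. So (3.3) gives

$$\zeta_j\le CE\epsilon^\nu D_{j+1}.$$

The remaining case is $j=a$ with $D_a>129T$. Here (3.6) applies. Since $M^2\le\epsilon$, it gives $D_a\le CT^2$. Using (3.6) again, together with (3.7), we get

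$$\zeta_a\le CM^2T^2\le C(MT^{3/4})(MT^{3/8})T\le CE\epsilon^\nu T.$$

In both cases $D_a^\nu\le CT^{2\nu}\le CT$. Moreover $D_j^\nu\le D_j$ for all $j\le N$. Summing with the help of (3.5) and (3.8), we obtain

$$S\le CE\epsilon^\nu T,\qquad V\le C\epsilon^\nu T. \tag{3.9}$$

*Step 3. The contradiction.* We have $A\ge128\epsilon T$, $B\le\epsilon T$ and $\delta_i\le A$. The pair $(a,i)$ is good, so

$$\frac{\|\bar F_i-\bar F_a\|}{A}\le\frac{M(2A/\epsilon)^{3/4}}{A}\le\frac{MT^{3/4}}{2\epsilon T}<\frac{E}{2B}.$$

Multiply (3.4) by $B$ and use (3.9). This yields

$$\frac E2\le C\epsilon^{1+\nu}T^2\,\frac{E+Hh^\nu}{h}+2Hh^\nu.$$

Choose $h$ by $Hh^\nu=E/8$. Then $h\le1$ for small $\epsilon$, and the last inequality gives $h\le C\epsilon^{1+\nu}T^2$. Consequently

$$\epsilon^pT^{3/4}<E=8Hh^\nu\le C\epsilon^{\nu(1+\nu)}T^{2\nu}.$$

This is impossible for small $\epsilon$, because $2\nu\le3/4$, $T\ge1$ and $p<\nu(1+\nu)$. $\square$

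For a general convex set, (3.5) may fail. However, Lemma 3.2 still gives the endpoint $\nu=1/2$.

**Theorem 3.3.** *Suppose that (H1)–(H3) hold with $\nu\ge1/2$. Then NBBP2 converges.*

**Proof.** We may assume $\nu=1/2$. Consider a stalled run and discard finitely many iterates as before. By (3.3) and $\eta_k^2\le H^2\delta_k$, there is $c_0\in(0,1)$ such that

$$\zeta_k\le C\delta_{k+1},\qquad\delta_{k+1}\ge c_0\delta_k,\qquad\eta_k^2\ge c\,\delta_k^2/\delta_{k+1}. \tag{3.10}$$

Put $v_k=s_k/\lambda_k$, so that $c\le\|v_k\|\le C$. By Lemma 2.1,

$$(v_k+F(z_k))^\top u_k\le0\le(v_{k-1}+F(z_{k-1}))^\top u_k.$$

Hence $\|v_k\|\le(1-\theta_k^2/2)\|v_{k-1}\|+\|F(z_k)-F(z_{k-1})\|$. The last term tends to zero, so $\sum_{k\le N}\theta_k^2=o(N)$.

For a fixed integer $T$, call $k\ge T$ *straight* if $\theta_{k-T+1}+\dots+\theta_k\le1/T$. The indices that are not straight have density zero. Put $\mu_k=\min_{k-T\le j\le k}\delta_j$. We claim that, if $T$ is large enough, then $\delta_{k+1}\ge2\mu_k$ for all large straight $k$.

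Suppose that $k$ is straight and $\delta_{k+1}<2\mu_k$. Take $(a,i,l)=(k-T,k,k+1)$ in Lemma 3.2, so that $B=\delta_k$. By (3.10),

$$A\ge c_0TB/2,\qquad\eta_k\ge c\sqrt B,\qquad S\le C_TB,$$

where only $C_T$ depends on $T$. Also $V\le1/T$ and $\|\bar F_k-\bar F_{k-T}\|\le H\sqrt A$. Taking $h=B/T$ in (3.4) and multiplying by $\sqrt B$, we get

$$c\le CT^{-1/2}+TC_T\sqrt{\delta_k}.$$

This fails when first $T$ and then $k$ are large, which proves the claim.

We always have $\mu_{k+1}\ge c_0\mu_k$, and $\mu_{k+1}\ge\mu_k$ when $k$ is large and straight. Divide the large indices into consecutive blocks of length $T+1$. Across a block of straight indices, $\mu_k$ at least doubles. The other blocks have density zero, and each multiplies $\mu_k$ by at least $c_0^{T+1}$. Thus $\{\mu_k\}$ is unbounded, which contradicts $\delta_k\to0$. $\square$

## 4. Counterexamples

In this section the parameters $\rho,\sigma,\tau,r,\xi$ are arbitrary and fixed. We say that a method *fails* on $(F,\Omega)$ if (H1) holds and, for some $x_0\in\Omega$, the iterates converge to a point at which $F\ne0$. We write $x^{(i)}$ for the coordinates of $x$ and $e_i$ for the coordinate vectors. The matrix $J$ is the counterclockwise rotation of $R^2$ by $\pi/2$.

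### 4.1. Preliminaries

To make the short step small, we need monotone mappings whose increments are orthogonal to the edges of a given path. The following lemma supplies the building blocks.

**Lemma 4.1.** *Let $U\subseteq W$ be compact convex polygons in $R^2$, where $W$ has interior points and $U$ may be a segment (its own only edge). Suppose that no edge of $U$ is parallel to an edge of $W$. Then there is a monotone Lipschitz mapping $Z:R^2\to W$ such that*

$$Z(Jv+n)=v\qquad\text{for all }v\in U,\ n\in N_W(v).$$

**Proof.** Put $Y=I-P_U$ and $Z=(J+Y+N_W)^{-1}$. This relation is monotone, and $v\in Z(Jv+n)$ for the stated $v$ and $n$. Each set $Z(w)$ is nonempty, by Brouwer's theorem applied to $v\mapsto P_W(v+w-Jv-Y(v))$ on $W$.

Suppose that $Z(w)$ contains two points $v\ne v'$, with corresponding normals $n,n'$. Then

$$J(v-v')+(Y(v)-Y(v'))+(n-n')=0.$$

Take the inner product with $v-v'$. The nonnegative numbers $(Y(v)-Y(v'))^\top(v-v')$, $n^\top(v-v')$ and $n'^\top(v'-v)$ must all vanish. Since $Y$ is firmly nonexpansive, $Y(v)=Y(v')$. Thus $n\ne n'$, and we may assume $n\ne0$. It follows that $v$ and $v'$ lie on the edge of $W$ exposed by $n$.

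If $Y(v)=0$, both points also lie in the face of $U$ exposed by $n$. Otherwise, $P_U(v)$ and $P_U(v')$ differ by $v-v'$ and lie in the face of $U$ exposed by $Y(v)$. In either case $U$ has an edge parallel to $v-v'$, a contradiction.

So $Z$ is single-valued. Its graph is a finite union of convex polyhedra, because the graphs of $P_U$ and $N_W$ are. Hence $Z$ is affine on each of finitely many closed convex polyhedra that cover $R^2$, and it is Lipschitz continuous. $\square$

The next lemma makes the first line search enter a prescribed sequence.

**Lemma 4.2.** *Let $F$ be continuous and monotone. Let $x_k\in\Omega$, $\alpha_k>0$, $d_k=-F_k$ and $z_k=x_k+\alpha_kd_k$, where $\alpha_0=\xi\rho^m$ for an integer $m\ge0$. Suppose that (2.3), (2.4) and*

$$\alpha_{k+1}=\xi\alpha_{k+1}^{BB2},\qquad|F_{k+1}^\top\bar y_k|>|F_{k+1}^\top s_k| \tag{4.1}$$

*hold for all $k\ge0$. Suppose also that a vector $v$ satisfies $v^\top F_0<0$ and that all $x_k,z_k$ lie in the half-space $\{x:v^\top x\le v^\top z_0\}$. Then, for large $\Lambda$, these sequences are generated by NBBP2 applied to the monotone mapping*

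$$F(x)+\Lambda\big(v^\top(x-z_0)\big)_+v.$$

**Proof.** The added term vanishes at all $x_k$ and $z_k$. At the finitely many trial points $z=x_0-\xi\rho^iF_0$ with $i<m$, we have $v^\top(z-z_0)>0$. For large $\Lambda$, the left side of (2.3) is negative at these points, so they are rejected. The rest follows by induction from (2.2) and (4.1). $\square$

Sections 4.2 and 4.3 share the following notation. Fix $q\in(0,1/2]$. For a large integer $m$ and a sequence $\beta=(\beta_k)_{k\ge0}$ in $\mathcal B=\prod_{k\ge0}[1-1/m,\,1+1/m]$, put

$$\epsilon=\xi\rho^m,\qquad a_k=\epsilon q^k/\beta_0,\qquad\alpha_k=\beta_ka_k. \tag{4.2}$$

Then $\alpha_0=\xi\rho^m$ and $\{\alpha_k\}$ decreases. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform in $k$ and $\beta$. By the Schauder-Tychonoff theorem, every self-map of $\mathcal B$ that is continuous in the product topology has a fixed point.

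We also use a standard summation fact. Let $0<\nu<1$, let $\{h_k\}$ be a decreasing positive geometric sequence, and suppose that

$$\sup\|G_k\|\le Ch_k^\nu,\qquad\operatorname{Lip}(G_k)\le Ch_k^{\nu-1}. \tag{4.3}$$

Then $\sum_kG_k$ is $\nu$-Hölder continuous, with a constant depending only on $C$, $\nu$ and $h_1/h_0$. Indeed, for two points at distance $t$, use the second bound when $h_k\ge t$ and the first bound otherwise.

### 4.2. Strongly monotone equations

The first construction uses a convex polygonal path on which each edge is rotated faster than the previous one. This borrows the idea of expansive motions of polygonal arcs; see Connelly, Demaine and Rote [4].

**Theorem 4.1.** *In each of the following cases, there is a strongly monotone $F:R^3\to R^3$ satisfying (H2) such that NBBP2 fails on $(F,\Omega)$:*

*(i) $\nu=\nu_*$, $\tau<1$ and $\Omega=R^3$;*

*(ii) $\nu=\nu_*$ and $\Omega=\{x:x^{(3)}=0\}$;*

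*(iii) $\nu$ is any number in $(0,1/2)$, and $\Omega$ is a suitable closed convex set.*

**Proof.** In case (iii), we may assume $\nu\ge\nu_*$. Put $\gamma=1/(2\nu)-1$. Then $0<\gamma\le\nu$, with equality in cases (i) and (ii).

Let $\chi=0$ in case (i) and $\chi=1$ in case (ii). In these two cases, put $g=(-1,0,\chi)$ and choose $q\in(0,1/2]$ with $\tau<(1+\chi)(1-q)$. In case (iii), put $g=(-1,1,0)$ and $q=1/2$. Define

$$\phi_k=\epsilon^{\gamma/2}q^{\gamma k},\qquad b_k=\tau a_k,\qquad w_k=-\sum_{j\ge k}b_j(1,-\phi_j),\qquad x_k=(w_k,0).$$

Then $x_k\to0$, $\phi_0=o(1/m)$, and

$$a_k^\nu\le a_k^\gamma=O(\phi_0\phi_k). \tag{4.4}$$

*Step 1. A mapping that rotates the edges.* Put $\kappa=q^{-\gamma}-1$. Apply Lemma 4.1 to

$$U=\operatorname{conv}\{0,(0,-2),(2,-2)\},\qquad W=\operatorname{conv}\{0,(-3\kappa,-3),(8,-4)\}.$$

The resulting mapping satisfies $Z(w)=J^\top w$ on $\Delta=\{w:0\le w^{(2)}\le w^{(1)}\le2\}=JU$. It vanishes on the cone $K=\{w:w^{(1)}\le0,\ w^{(2)}\ge-\kappa w^{(1)}\}\subseteq N_W(0)$. Set

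$$Q_k=\frac1{b_k}\begin{pmatrix}1&0\\1&1/\phi_k\end{pmatrix},\qquad Z_k(w)=b_k^2\phi_k\,Q_k^\top Z\big(Q_k(w-w_k)\big).$$

Each $Z_k$ is monotone, with $\sup\|Z_k\|=O(b_k)$ and $\operatorname{Lip}(Z_k)=O(1/\phi_k)$. Since

$$Q_k(w_{j+1}-w_j)=q^{j-k}\big(1,\,1-q^{\gamma(j-k)}\big),$$

the point $Q_k(w_j-w_k)$ lies in $K$ for $j\le k$ and in $\Delta$ for $j\ge k$. The identity $Q_k^\top J^\top Q_k=(\det Q_k)J^\top$ now gives

$$Z_k(w_j)=0\quad(j\le k),\qquad Z_k(w_j)=J^\top(w_j-w_k)\quad(j\ge k).$$

Put $\omega_{-1}=0$ and

$$\omega_k=\sqrt{\xi(1+r)/\alpha_{k+1}-(1+r)^2},\qquad G=\sum_{k\ge0}(\omega_k-\omega_{k-1})\big(Z_k-Z_k(0)\big).$$

The numbers $\omega_k$ increase and have exact order $a_k^{-1/2}$. By (4.4), the terms of $G$ satisfy (4.3) with $h_k=a_k^{1+\gamma}$. Thus $G$ is monotone and $\nu$-Hölder continuous, uniformly in $m$ and $\beta$. Moreover,

$$G(0)=0,\qquad\sup\|G\|=o(1),\qquad G(w_{k+1})-G(w_k)=\omega_kJ^\top(w_{k+1}-w_k).$$

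Define the strongly monotone mapping

$$F^0(x)=g+x+\big(G(x^{(1)},x^{(2)}),0\big),$$

and let $z_k=x_k-\alpha_kF^0(x_k)$. Both $x_k$ and $z_k$ are $O(a_k)$. Hence, by (4.4),

$$F^0(x_k)=g+o(\phi_k),\qquad F^0(z_k)=g+o(\phi_k). \tag{4.5}$$

For this mapping,

$$s_k=b_k(1,-\phi_k,0),\qquad\bar y_k=(1+r)s_k-\omega_kb_k(\phi_k,1,0).$$

Therefore $\xi\alpha_{k+1}^{BB2}=\xi(1+r)/((1+r)^2+\omega_k^2)=\alpha_{k+1}$. By (4.5),

$$|F^0(x_{k+1})^\top\bar y_k|\ge b_k\big(\omega_k\phi_k/2-O(1)\big),\qquad|F^0(x_{k+1})^\top s_k|=O(b_k).$$

As $\gamma<1/2$, (4.4) shows that $\omega_k\phi_k\to\infty$ uniformly as $m\to\infty$. So (4.1) holds. The modifications below leave the values at all $x_k$ unchanged, and hence preserve (4.1).

*Step 2. The update (2.4) in cases (i) and (ii).* Put $e=(1,1,-\chi)$. Then $e^\top x_k<0$, whereas

$$t_k:=e^\top z_k=a_k\Big(1+\chi-\frac{\tau}{1-q}+o(1)\Big)>0.$$

Define

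$$\psi_k=-\frac{(\phi_k,1,0)^\top F^0(z_k)}{1+\phi_k}=\phi_k(1+o(1)).$$

Let $\psi$ be the piecewise linear interpolant of the points $(t_k,\psi_k)$, extended by $0$ on $(-\infty,0]$ and by $\psi_0$ on $[t_0,\infty)$. Both sequences decrease to zero, so $\psi$ is continuous and nondecreasing. For fixed $m$, its slope at $t>0$ is at most a constant times $t^{\gamma-1}$. Thus $\psi$ is Hölder continuous with exponent $\gamma=\nu_*$. Set

$$F(x)=F^0(x)+\psi(e^\top x)\,e.$$

By the choice of $\psi_k$, the first two coordinates of $F(z_k)$ form a multiple of $(1,-\phi_k)$, with factor $-1+O(\phi_0)$. In case (i), its third coordinate is zero. Also $\lambda_k=\tau\alpha_k(1+O(\phi_0))$. In both cases, therefore,

$$P_\Omega\big(x_k-\lambda_kF(z_k)\big)=x_k+\Theta_k(\beta)s_k,\qquad\Theta_k(\beta)=\beta_k\big(1+O(\phi_0)\big).$$

Each $\Theta_k$ is continuous on $\mathcal B$. Indeed, the series for $G$ converges uniformly, and each of its terms depends continuously on its argument and on finitely many $\beta_j$. Since $\phi_0=o(1/m)$, the map $\beta\mapsto(\beta_k/\Theta_k(\beta))_{k\ge0}$ sends $\mathcal B$ into itself. At a fixed point, every $\Theta_k$ equals $1$, which is (2.4).

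*Step 3. The update (2.4) in case (iii).* Here we take $F=F^0$. The path $w_0,w_1,\dots$, followed by the ray $[0,\infty)\times\{0\}$, is the graph of a convex function. Let $\Omega$ be the product of its epigraph with $R$. Put $\phi_k'=(\phi_k+\phi_{k+1})/2$ and choose

$$\beta_k=\frac{1+\phi_k\phi_k'}{1+\phi_k'}=1+O(\phi_0).$$

The vector $n_k=x_k-\lambda_kF(z_k)-x_{k+1}$ has third coordinate zero. By (4.5), $n_k=-\beta_kb_kg-s_k+o(b_k\phi_k)$. For $\phi\in\{\phi_k,\phi_{k+1}\}$, it follows that

$$n_k^\top(1,-\phi,0)=b_k\big[(\beta_k-\phi_k)(\phi-\phi_k')+o(\phi_k)\big].$$

Hence $n_k^\top s_k>0>n_k^\top s_{k+1}$. This shows that $n_k\in N_\Omega(x_{k+1})$, so (2.4) holds.

*Step 4. The solution and the first line search.* In all cases, $F_k$ and $F(z_k)$ equal $g+o(1)$, and $\alpha_k=o(1)$. Thus (2.3) holds.

In case (i), apply Lemma 4.2 with $v=e$. The resulting mapping is continuous and strongly monotone, so it has a zero in $R^3$.

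In cases (ii) and (iii), put $x^*=(1/2,0,0)\in\Omega$ and $f=-F(x^*)=-g-x^*+o(1)$. Then $f^\top x^*=1/4+o(1)$. Add to $F$ the monotone Lipschitz mapping

$$x\mapsto\Big(\frac{2f^\top x}{f^\top x^*}-1\Big)_+f.$$

This term vanishes at all $x_k,z_k$ and makes $x^*$ a zero. Now apply Lemma 4.2, with $v=-e_3$ in case (ii) and $v=-e_2$ in case (iii). We have $v^\top g=-1$, $v^\top z_k=a_k(1+o(1))$, and $v^\top x\le0$ on $\Omega$. So the hypotheses of the lemma hold, and $x^*$ remains a zero.

In each case, NBBP2 generates $x_k\to0$, and $F(0)=g\ne0$. $\square$

### 4.3. General monotone equations

Without (H3), the step $\delta_k$ can be as small as $\alpha_k^2$. The next two theorems use this to show that Theorem 3.1(i) is sharp.

**Theorem 4.2.** *There is a monotone $F:R^3\to R^3$, satisfying (H2) with $\nu=3/4$, such that NBBP2 fails on $(F,R_+^3)$.*

**Proof.** After a translation, we may take $\Omega=[-1,\infty)^2\times[0,\infty)$. Use (4.2) with $q=1/2$, and put

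$$b_k=\tau a_k^2,\qquad p_k=(1,(-1)^k),\qquad w_k=-\sum_{j\ge k}b_jp_j,\qquad x_k=(w_k,0).$$

Apply Lemma 4.1 to $U=[0,e_1]$ and $W=\operatorname{conv}\{0,e_1,(1/2,\pm1/8)\}$. With $K=\{w:|w^{(2)}|\le4w^{(1)}\}$, we obtain $Z=0$ on $-K$ and $Z=e_1$ on $e_2+K$. Let $Q_k$ be the matrix with columns $p_{k+1},p_k$, and define

$$Z_k(w)=Q_k\Big[Z\big(Q_k^{-1}(w-w_k)/b_k\big)-e_1\Big].$$

This mapping is monotone because $Q_k^{-1}=Q_k^\top/2$.

Since $b_{j+1}=b_j/4$, the closed convex cone $Q_kK$ contains $w_k-w_j$ for $j\le k$ and $w_j-w_{k+1}$ for $j>k$. It also contains the limit $-w_{k+1}$ and the cone $K_0=\{w:|w^{(2)}|\le w^{(1)}/2\}$. Consequently,

$$Z_k(w_j)=-p_{k+1}\quad(j\le k),\qquad Z_k(w_j)=0\quad(j>k),\qquad Z_k=0\ \text{ on }K_0.$$

Let $\omega_k$ be the larger root of

$$(\omega+r)^2+(2+r-\omega)^2+(\omega+1)^2=2\xi(1+r)/\alpha_{k+1}. \tag{4.6}$$

It has exact order $a_k^{-1/2}$. The terms of $G=\sum_k\omega_kb_kZ_k$ satisfy (4.3) with $h_k=b_k$ and $\nu=3/4$. Thus $G$ is monotone and $3/4$-Hölder continuous, and

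$$G=0\ \text{ on }K_0,\qquad G(w_k)=O(a_k^{3/2}),\qquad G(w_{k+1})-G(w_k)=\omega_kb_kp_{k+1}.$$

Let $Lx=(x^{(1)}-x^{(3)},x^{(2)})$ and

$$F(x)=L^\top G(Lx)+\big(x^{(3)},\ 2x^{(2)}+\psi(x^{(3)}),\ 1-x^{(1)}+2x^{(3)}\big).$$

Here $\psi$ will be a $4$-Lipschitz function that vanishes on $[0,\infty)$. For any such $\psi$, the second summand is monotone, because $2s^2-4|st|+2t^2\ge0$. Also $F(1,0,0)=0$, so (H1) holds.

The values $F_k=e_3+O(a_k^{3/2})$ do not depend on $\psi$. We have

$$s_k=b_k\big(1,(-1)^k,0\big),\qquad\bar y_k=b_k\big(\omega_k+r,\ (-1)^k(2+r-\omega_k),\ -\omega_k-1\big).$$

So $s_k^\top\bar y_k=2(1+r)b_k^2$, and (4.6) gives the first part of (4.1). The second part follows from $F_{k+1}^\top\bar y_k=-\omega_kb_k(1+o(1))$ and $F_{k+1}^\top s_k=O(b_k)$.

Next, $z_k=x_k-\alpha_kF_k=-\alpha_ke_3+O(a_k^2)$. Hence $Lz_k\in K_0$ and $G(Lz_k)=0$. Put $t_k=z_k^{(3)}<0$ and prescribe

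$$\psi(t_k)=(-1)^kt_k-2z_k^{(2)}.$$

Interpolate linearly, and extend by a constant to the left of $t_0$. The slopes between the nodes have modulus $3+o(1)$, so $\psi$ is $4$-Lipschitz.

Now $F(z_k)=(t_k,(-1)^kt_k,1+O(a_k))$ and $\lambda_k=\tau\alpha_k(1+O(\epsilon))$. Thus (2.3) holds, and

$$P_\Omega\big(x_k-\lambda_kF(z_k)\big)=x_k+\Theta_k(\beta)s_k,\qquad\Theta_k(\beta)=\frac{\lambda_k|t_k|}{b_k}=\beta_k^2\big(1+O(\epsilon)\big).$$

As in the previous proof, $\beta\mapsto(\beta_k/\sqrt{\Theta_k(\beta)})_{k\ge0}$ is a continuous self-map of $\mathcal B$. At a fixed point, (2.4) holds.

Finally, apply Lemma 4.2 with $v=-e_3$, which leaves $F$ unchanged on $\Omega$. Then NBBP2 generates $x_k\to0$, and $F(0)=e_3$. $\square$

**Theorem 4.3.** *For small $\epsilon>0$, let $h(t)=\epsilon^2\sqrt{t_+}$ and*

$$F(x)=\big(h(x^{(1)}-1)-\epsilon^3x^{(2)},\ \epsilon^3x^{(1)}\big).$$

*Then $F$ is monotone and satisfies (H2) with $\nu=1/2$, and both NBBP1 and NBBP2 fail on $(F,R_+^2)$.*

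**Proof.** The mapping is the sum of a skew linear mapping and the gradient of a convex function. It satisfies (H2) with $\nu=1/2$, and its only zero is the origin. Take $t_0=\epsilon^4/4$ and $x_0=(1+t_0,0)$. We prove by induction that

$$x_k=(1+t_k,0),\qquad0<t_k\le t_0,\qquad d_k=-F_k,\qquad\alpha_k\le4\xi\sqrt{t_k}/\epsilon^2.$$

This holds for $k=0$ because $\alpha_0\le\xi$. Assume it for $k$, and put $a=\alpha_k\epsilon^2/\sqrt{t_k}\le4\xi$. Then

$$z_k=\big(1+(1-a)t_k,\ -\alpha_k\epsilon^3(1+t_k)\big).$$

Both $F_k$ and $F(z_k)$ equal $\epsilon^3(e_2+O(\epsilon))$, uniformly in $k$ as $\epsilon\to0$. So $\lambda_k=\tau\alpha_k(1+O(\epsilon))$, and the second coordinate of $x_k-\lambda_kF(z_k)$ is negative. Its first coordinate is $1+t_{k+1}$, where

$$t_k-t_{k+1}=\tau\big(1+O(\epsilon)\big)\Big[a\sqrt{(1-a)_+}+a^2\epsilon^2(1+t_k)\Big]t_k.$$

Since $\tau<2$ and $a\sqrt{(1-a)_+}\le2/(3\sqrt3)<0.4$, we get $t_k/9\le t_{k+1}<t_k$ for small $\epsilon$. In particular, $x_{k+1}=(1+t_{k+1},0)$. Moreover,

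$$s_k=-\delta_ke_1,\qquad\bar y_k=-\delta_k(\ell+r,\epsilon^3),\qquad\ell=\frac{\epsilon^2}{\sqrt{t_k}+\sqrt{t_{k+1}}}\ge\max\Big\{1,\frac{\epsilon^2}{4\sqrt{t_{k+1}}}\Big\}.$$

Both coordinates of $F_{k+1}$ are positive. Hence $|F_{k+1}^\top\bar y_k|>|F_{k+1}^\top s_k|$, and so $d_{k+1}=-F_{k+1}$. Also

$$\alpha_{k+1}^{BB2}\le\alpha_{k+1}^{BB1}=1/(\ell+r)\le4\sqrt{t_{k+1}}/\epsilon^2.$$

This completes the induction. The iterates converge to a point with first coordinate at least $1$, where $F\ne0$. $\square$

**Remark 4.1.** In every example, $\|F(x_k)\|$ and $\|F(z_k)\|$ are bounded away from zero. Hence the method also fails to stop under any sufficiently small positive tolerance.

## 5. Concluding remarks

In this paper, we have shown that the Lipschitz assumption in [5, Theorem 3.1] can be weakened to Hölder continuity, and we have found the exact exponents. Theorems 3.1–3.3 and 4.1–4.3 together establish Table 1. The exponent $(\sqrt3-1)/2$ differs from the exponents of Theorem 3.1 in that it depends on how monotonicity links successive secant pairs. All the failures are caused by vanishing BB steps. The proof of Lemma 3.1 shows that a fixed lower truncation of these steps, as in [6], restores convergence under (H1) alone.

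Two thresholds for NBBP2 remain open. For $\Omega=R^n$ and $\tau\ge1$, we have proved that $\nu>\nu_*$ is sufficient, but not that it is necessary. For strictly monotone equations on general polyhedra, our results show only that the threshold lies between $\nu_*$ and $1/2$.
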